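# Can Averaging Undo a Budget? The Bias of Bounded Kernel-Based Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded online gradient descent keeps at most $B$ support vectors by discarding one at random, in a way that makes each update unbiased. This suggests that a budget costs only variance, which averaging should remove. Regret bounds do not confirm this, since they leave the averaged classifier with excess risk of order $B^{-1/2}$, however long the stream. We study the smallest excess risk, against a ball of the RKHS, that averaging can guarantee for a learner that stores $B$ examples and accesses them through the kernel. There are three regimes. For the square loss, this floor is zero already when $B=1$. For the logistic and exponential losses, it is $\exp(-\Theta(B\log B))$. For the hinge and squared hinge losses, it is $B^{-\Theta(1)}$, so a support vector machine needs a budget polynomial in the inverse accuracy, even with unlimited data and computation.

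## 1. Introduction

A budget online learner updates a kernel classifier while storing at most $B$ examples. Forgetron (Dekel et al., 2005) discards the oldest support vector, the Randomized Budget Perceptron (Cavallanti et al., 2007) discards a random one, and Projectron (Orabona et al., 2008) projects new examples onto the stored ones.

Bounded Online Gradient Descent (BOGD), due to Zhao et al. (2012), has two further features. First, it rescales the surviving support vectors so that, before the coefficients are capped, the removal is unbiased. Second, its authors propose converting it into a batch learner on iid data, which is normally done by averaging the iterates (Cesa-Bianchi et al., 2004). The average is not subject to the budget, as its terms can be sent to write-only storage. For the square loss the gradient is affine, so the mean of uncapped BOGD with uniform sampling follows exact regularized gradient descent, even when $B=2$. It is natural to ask whether some budget learner is right on average for other losses too.

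Regret analysis does not answer this question. The optimal worst-case regret for convex losses has order $\max\{\sqrt T,T/\sqrt B\}$ (Li & Liao, 2022), and data-dependent refinements have the same worst case (Li & Liao, 2024). This gives excess risk $O(B^{-1/2})$ for the average. The matching lower bounds, however, concern the individual iterates. The lower bounds of Cesa-Bianchi et al. (2015) restrict the total number of kernel evaluations, which is unlimited here. Closest in spirit is the work of Bullins et al. (2016), who found loss-dependent limits on precision for linear learners that see few *attributes* of each example.

In this paper, we show that averaging removes the cost of the budget entirely for the square loss, almost entirely for the logistic loss, and only up to a polynomial for the hinge loss. The lower bounds cover every removal and reweighting rule that sees the data through the kernel. They do not cover methods that use the coordinates of the examples, such as merging or random features.

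Several ideas are borrowed. The algorithms use random-walk matrix inversion (Forsythe & Leibler, 1950), Newton steps with decreasing regularization (Marteau-Ferey et al., 2019), and the recursion of Savitch (1970). The link between Newton steps and storage is related to the work of Esparza et al. (2010). The hard instances adapt the hidden linear constraints of Cai et al. (1992), which Berkholz and Nordström (2016) combined with layering and expansion. The comparisons made by a budget learner form a graph of bounded pathwidth, and Grohe et al. (2022) study what counts of such graphs can distinguish.

Section 2 states the result and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Algorithms and Analysis

Let $\mathcal H$ be the RKHS of a kernel with $\kappa(\mathbf x,\mathbf x)\le1$. Examples $(\mathbf x,y)$, with $y=\pm1$, are drawn independently from a distribution $P$. We identify an example with $z=y\kappa(\mathbf x,\cdot)$. For a convex loss $\ell$, write
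$$R(f)=\mathrm E\,\ell(\langle f,z\rangle),\qquad \Sigma=\mathrm E[z\otimes z].$$

A *learner with budget $B$* starts with the buffer $S_0=\emptyset$. At trial $t$ it observes $y_t$ and $\kappa(\mathbf x_t,\mathbf x_i)$ for $i\in S_{t-1}\cup\{t\}$. It then chooses $S_t\subseteq S_{t-1}\cup\{t\}$ with $|S_t|\le B$, and a classifier $f_t\in\mathrm{span}\{z_i:i\in S_t\}$. It may randomize and may remember every number it has observed. Its output is $\bar f=\frac1T\sum_{t=1}^T f_t$. Ensembles trained on independent streams are included, since their members can be run one after another.

Fix $U\ge2$ and define the *floor*
$$\Gamma(B)=\inf_{T,\ \text{learner}}\ \sup_{\kappa,P}\Big(\mathrm E R(\bar f)-\min_{\|u\|\le U}R(u)\Big).$$
We call $\ell$ *curved* if it is real analytic, is not a polynomial, and satisfies $\ell''>0$ and $\ell'(0)<0$. The logistic and exponential losses are curved. Implicit constants depend only on $\ell$ and $U$.

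**Theorem 1.**

1. *For the square loss $\frac12(1-a)^2$, we have $\Gamma(B)=0$ for every $B\ge1$.*
2. *For every curved loss, $\Gamma(B)=\exp(-\Theta(B\log B))$ as $B\to\infty$.*
3. *For the loss $(1-a)_+^p$ with $p\in\{1,2\}$, we have $\Omega(B^{-45})\le\Gamma(B)\le O(B^{-p})$.*

The budgets needed for excess risk $\varepsilon$ are therefore, respectively,
$$1,\qquad \Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),\qquad (1/\varepsilon)^{\Theta(1)}.$$

**Remark.** Theorem 3 of Zhao et al. (2012) asserts $O(\sqrt T)$ regret, for fixed $B$, against expansions with coefficients in $[0,\gamma/\sqrt T]$. This may seem to conflict with Theorem 1, but it cannot hold as stated. If $z$ is uniform on $2B$ orthonormal vectors, every budget learner suffers expected hinge loss at least $T/2$. The sum of those vectors has zero loss and is such an expansion with probability tending to one. Their proof treats the capping of coefficients as a projection in $\mathcal H$, which it is not in general.

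We first show that one more stored example pays for one more weighted least squares solve. A *scheme of depth $J$* starts from $h_0=0$ and sets
$$h_j=v_j'+\Big(\lambda_jI+\mathrm E\big[w_j(\langle v_j,z\rangle)\,z\otimes z\big]\Big)^{-1}\mathrm E\big[a_j(\langle v_j,z\rangle)\,z\big],\quad j\le J. \tag{1}$$
Here $v_j,v_j'$ are fixed linear combinations of $h_0,\dots,h_{j-1}$, the number $\lambda_j$ is positive, and the functions $a_j$ and $w_j\ge0$ are locally Lipschitz. None of these choices depends on $(\kappa,P)$.

**Lemma 1.** *Consider schemes of depth $J$ indexed by a parameter in a compact box. Suppose $h_J$ is Lipschitz in the parameter, uniformly in $(\kappa,P)$. For every $\delta>0$, some learner with budget $J+1$ satisfies $\mathrm ER(\bar f)\le\min R(h_J)+\delta$ for all $(\kappa,P)$, where the minimum is over the parameter.*

---

**Algorithm 1** One walk of length $r+1$ for step $j$

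**Input**: a stored example $z_0$. **Initialize** $\rho=1$.
**for** $i=1,\dots,r+1$ **do**
&emsp;Receive a fresh example $z_i$ and multiply $\rho$ by $\langle z_{i-1},z_i\rangle$;
&emsp;Store $z_i$, discarding $z_{i-1}$ if $i>1$;
&emsp;Recursively compute an estimate $m$ of $\langle v_j,z_i\rangle$;
&emsp;Multiply $\rho$ by $w_j(m)$ if $i\le r$, and by $a_j(m)$ otherwise.
**end for**
**Return** $\rho$, discarding $z_{r+1}$.

---

*Proof.* Fix a scheme. All $\|h_j\|$ are bounded uniformly in $(\kappa,P)$, and we clip every estimate to the known range of its target. Call a function of a stored example *estimable with $b$ slots* if any prescribed expected absolute error can be achieved in a fixed number of trials, storing $b$ further examples, uniformly in the example and in $(\kappa,P)$. Slots can be reused, so this property is preserved by locally Lipschitz functions of finitely many bounded quantities.

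We show by induction that $\langle h_j,z_0\rangle$ is estimable with $j$ slots. The operator $H=\mathrm E[w_j\,z\otimes z]$ has its spectrum in a fixed bounded subset of $[0,\infty)$. Hence fixed polynomials in $H$ approximate $(\lambda_jI+H)^{-1}$ uniformly, and it suffices to estimate $\langle z_0,H^r\mathrm E[a_jz]\rangle$. With exact recursive estimates, this is the mean of the output of Algorithm 1, which uses $1+(j-1)$ slots. Accurate recursive estimates make the bias small, and averaging independent walks makes the variance small.

Next, $g=h_j-v_j'$ satisfies $\lambda_jg=\mathrm E[(a_j-w_j\langle g,z\rangle)z]$. By induction, $h_J=\mathrm E[c(z)z]$ for a bounded function $c$ that is estimable with $J$ slots. The learner repeats the following $m$ times: it stores a fresh $z$, computes an estimate $\hat c$ of $c(z)$, and plays $(T/m)\hat c\,z$ for one trial. At all other trials it plays zero. Then $\bar f$ is an average of $m$ independent bounded vectors whose mean is arbitrarily close to $h_J$. Since $R$ is uniformly Lipschitz on bounded sets, $\mathrm ER(\bar f)$ can be made arbitrarily close to $R(h_J)$.

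Finally, replace the parameter box by a fine finite grid. The learner first estimates $R(h_J)$ at each grid point, by averaging estimated losses of fresh examples. It then runs the above procedure at the best point, padding with idle trials so that $T$ is fixed. □

We now prove the three upper bounds.

**Square Loss.** The vector $h=(\lambda I+\Sigma)^{-1}\mathrm Ez$ minimizes $R+\frac\lambda2\|\cdot\|^2$, so its excess risk is at most $\lambda U^2/2$. It is uniformly approximated by fixed linear combinations of the vectors
$$\Sigma^r\,\mathrm Ez=\mathrm E\big[\langle z_1,z_2\rangle\cdots\langle z_r,z_{r+1}\rangle\,z_{r+1}\big].$$
A learner that stores only the latest example can play any multiple of the vector in brackets. Averaging as above and letting $\lambda\to0$ gives $\Gamma(B)\le0$. The zero kernel gives $\Gamma(B)\ge0$.

**Hinge Losses.** For a convex objective with $\beta$-Lipschitz gradient, $J$ steps of FISTA from the origin minimize it over the ball of radius $U$ to within $2\beta U^2/(J+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4; the proof holds in any Hilbert space). Each step has the form $h_j=c_j(v_j-\beta^{-1}\nabla R(v_j))$, where the factor $c_j\in[0,1]$ performs the projection. With $(c_1,\dots,c_J)$ as the parameter, Lemma 1 applies.

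For $p=2$ we have $\beta=2$, which gives $\Gamma(B)=O(B^{-2})$. For $p=1$, we build the scheme from the Huber smoothing of width $1/J$. It is within $1/J$ of the hinge loss and has $\beta=J$, which gives $\Gamma(B)=O(B^{-1})$.

**Curved Losses.** Let $u_\lambda$ minimize $R+\frac\lambda2\|\cdot\|^2$. The Newton map
$$\mathcal N_\lambda(f)=(\lambda I+\nabla^2R(f))^{-1}\big(\nabla^2R(f)f-\nabla R(f)\big)$$
has the form (1).

**Lemma 2.** *For small $\varepsilon$, there are $\lambda_0$ and $J=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ with the following property. For every $(\kappa,P)$, some $\lambda_1,\dots,\lambda_J\in[\varepsilon,\lambda_0]$ give $\mathcal N_{\lambda_J}\circ\cdots\circ\mathcal N_{\lambda_1}(0)$ excess risk $O(\varepsilon)$.*

*Proof.* Put $|g|_\lambda^2=\mathrm E\langle g,z\rangle^2+\lambda\|g\|^2$. Let $\mu\in(0,1]$ be a lower bound for $\ell''$ on $[-U-1,U+1]$.

Suppose $\|u_\lambda\|\le U$ and $\|f-u_\lambda\|\le1$. For $g=\mathcal N_\lambda(f)-u_\lambda$, Taylor's theorem gives
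$$(\lambda I+\nabla^2R(f))g=\nabla R(u_\lambda)-\nabla R(f)-\nabla^2R(f)(u_\lambda-f)=\mathrm E[\varrho z],$$
where $|\varrho|=O(\langle f-u_\lambda,z\rangle^2)$. Taking the inner product with $g$ yields $\mu|g|_\lambda^2\le(\mathrm E\varrho^2)^{1/2}|g|_0$. Hence
$$|\mathcal N_\lambda(f)-u_\lambda|_\lambda\le C\,\|f-u_\lambda\|\,|f-u_\lambda|_0. \tag{2}$$

For $\lambda'<\lambda$ and $d=u_{\lambda'}-u_\lambda$, the optimality conditions give
$$0\le\langle\nabla R(u_{\lambda'})-\nabla R(u_\lambda),d\rangle=(\lambda-\lambda')\langle u_\lambda,d\rangle-\lambda'\|d\|^2.$$
Thus $u_\lambda$ is continuous in $\lambda$, and $\langle u_\lambda,d\rangle\ge0$. If both minimizers have norm at most $U$, the middle term is at least $\mu|d|_0^2$, so
$$\|u_{\lambda'}\|^2\ge\|u_\lambda\|^2+\|d\|^2,\qquad |d|_0^2\le\lambda U\|d\|/\mu. \tag{3}$$

Let $\delta=(\log(1/\varepsilon))^{-1/4}$, and call $f$ *close at $\lambda$* if $|f-u_\lambda|_\lambda\le\delta\sqrt\lambda$. Since $\|u_\lambda\|\le|\ell'(0)|/\lambda$, the origin is close at $\lambda_0=1+2|\ell'(0)|/\delta$.

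Given $f$ close at $\lambda$, decrease $\lambda'$ continuously from $\lambda$ until one of four events occurs:
$$\lambda'=\sqrt\delta\,\lambda,\qquad\|d\|=\delta,\qquad\lambda'=\varepsilon,\qquad\|u_{\lambda'}\|=U.$$
Then $\|f-u_{\lambda'}\|\le2\delta$, and (3) gives $|f-u_{\lambda'}|_0=O(\sqrt{\delta\lambda})=O(\delta^{1/4}\sqrt{\lambda'})$. By (2), $\mathcal N_{\lambda'}(f)$ is close at $\lambda'$ when $\delta$ is small.

Repeat until the third or fourth event occurs. The first occurs at most $2\log(\lambda_0/\varepsilon)/\log(1/\delta)$ times. By (3), the second occurs at most $U^2/\delta^2$ times. At the final $\lambda$, the excess risk of $u_\lambda$ is at most $\frac\lambda2(U^2-\|u_\lambda\|^2)\le\varepsilon U^2/2$.

Now keep $\lambda$ fixed. By (2), each step takes $x=|f-u_\lambda|_\lambda/\sqrt\lambda$ to at most $Cx^2$. After $O(\log\log(1/\varepsilon))$ steps we have $\|f-u_\lambda\|\le\varepsilon$, and further steps preserve this. □

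The iterates are bounded and Lipschitz on $[\varepsilon,\lambda_0]^J$, uniformly in $(\kappa,P)$. Lemmas 1 and 2 therefore give $\Gamma(B)\le\exp(-\Omega(B\log B))$.

**Fewer Trials.** Lemma 1 may use an enormous number of trials. With a slightly larger budget, quasi-polynomially many suffice. The next result covers the logistic loss.

**Theorem 2.** *If $\ell''$ is continuous and $0<\ell''\le1$, excess risk $O(\varepsilon)$ is achievable with $B=O(\log(1/\varepsilon))$ and $T=\exp(O(\log^3(1/\varepsilon)))$.*

*Proof.* Let $G_i=\sum_{0\le r<2^i}(I-\Sigma)^r$, so that $G_0=I$ and $G_{i+1}=G_i(2I-\Sigma G_i)$. For $k=\lceil\log_2(1/\varepsilon)\rceil$, we have $G_k^{-1}=\Sigma+\Lambda$, where $\Lambda=(I-\Sigma)^{2^k}G_k^{-1}$ satisfies $0\preceq\Lambda\preceq\varepsilon I$.

Let $\tilde\ell\ge\ell$ be the $C^1$ function that agrees with $\ell$ on $[-U,U]$ and has second derivative 1 elsewhere. Put $\mu=\min_{[-U,U]}\ell''$ and
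$$F(f)=\mathrm E\tilde\ell(\langle f,z\rangle)+\tfrac12\langle f,\Lambda f\rangle.$$
In the norm defined by $G_k^{-1}$, this function is 1-smooth and $\mu$-strongly convex. Also $F(0)-\min F\le\ell'(0)^2/(2\mu)$. Gradient descent in that norm reads
$$h_{j+1}=G_k\,\mathrm E[a(\langle h_j,z\rangle)z],\qquad a(x)=x-\tilde\ell'(x),$$
where $a$ is bounded and 1-Lipschitz. Each step multiplies the optimality gap by at most $1-\mu$. So, from $h_0=0$, after $J=O(\log(1/\varepsilon))$ steps we have $R(h_J)\le F(h_J)\le R(u)+O(\varepsilon)$ whenever $\|u\|\le U$.

Set $c_k(z)=a(\langle h_{J-1},z\rangle)$. We use three recursions, the last of which defines $c_i$:
$$\begin{aligned}
\langle z,G_{i+1}z'\rangle&=2\langle z,G_iz'\rangle-\mathrm E_{z''}[\langle z,G_iz''\rangle\langle z'',G_iz'\rangle],\\
\langle h_{j+1},z\rangle&=\mathrm E_{z'}[a(\langle h_j,z'\rangle)\langle z',G_kz\rangle],\\
c_i(z)&=2c_{i+1}(z)-\mathrm E_{z'}[c_{i+1}(z')\langle z',G_iz\rangle].
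\end{aligned}$$
By induction $G_i\mathrm E[c_i(z)z]=h_J$, so $h_J=\mathrm E[c_0(z)z]$. The expectation in the third line equals $\langle G_iG_{i+1}^{-1}h_J,z\rangle$, whose magnitude is at most $\|h_J\|=O(1/\varepsilon)$. Hence all quantities in the recursions are $O(\varepsilon^{-2})$.

Evaluate $c_0(z)$ recursively, replacing each expectation by an average over $m$ fresh examples, taken one at a time, and clipping the estimates. The depth is $d=O(\log(1/\varepsilon))$, and each level stores one example. The expected absolute errors at successive levels satisfy $e_{r+1}\le\varepsilon^{-O(1)}(e_r+m^{-1/2})$, with $e_0=0$. Thus $m=\varepsilon^{-O(d)}$ gives any inverse polynomial accuracy. Output $m$ terms as in Lemma 1. This takes $(O(m))^{d+1}$ trials. Since $R$ is $O(\varepsilon^{-2})$-Lipschitz on the ball containing the output, the theorem follows. □

## 3. Lower Bounds

We construct a distribution whose optimal classifier passes a signal through many layers of linear constraints. No budget learner can follow the signal to the last layer. Since $\Gamma$ is nonincreasing, we may assume that $B$ is large.

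### 3.1. The Hard Testbed

For an integer $n\ge32$, put
$$L=\lceil\log_2(n+1)\rceil,\quad D=4BL,\quad M=4(n+1)B,\quad Q=54Dn^3M^2.$$
There are $W=(D+1)nQ$ *wires*, arranged in layers $0,\dots,D$. Each layer has $n$ blocks of $Q$ wires. Every wire in layer $j\ge1$ is the output of a *gate in layer $j$*, which has one input wire in each block of layer $j-1$. One wire in layer $D$ is designated the *top wire* $*$.

In a set $Y$ of gates, an incidence between a gate and one of its $n+1$ wires is *shared* if that wire also belongs to another gate of $Y$.

**Lemma 3.** *The inputs can be chosen so that every set $Y$ of at most $3M$ gates has at most $4|Y|$ shared incidences.*

*Proof.* Choose them independently and uniformly. For $|Y|=m$, list the outputs and then reveal the $mn$ inputs in turn. A gate has at most one wire in any block, so each input repeats a listed wire with conditional probability at most $m/Q$. The number of shared incidences is at most twice the number of repeats. The probability that some $Y$ of size $m\le3M$ has at least $2m$ repeats is at most
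$$(DnQ)^m\binom{mn}{2m}\Big(\frac mQ\Big)^{2m}\le\Big(\frac{2Dn^3m^2}{Q}\Big)^m\le3^{-m}.$$
These bounds sum to less than 1. □

Let $q$ be prime. Let $\mathcal C\subseteq\mathbb F_q^{n+1}$ be a linear code such that every nonzero word of $\mathcal C^\perp$ has at least 33 nonzero entries. The feature space is the orthogonal sum of a line, spanned by a unit vector $o$, and one copy of $\mathbb R^q$ for each wire.

For $s\in\mathbb F_q$, let $\psi(s)=\mathbf e_s-\frac1q\mathbf 1$, and let $\psi_e(s)$ be its copy at wire $e$. Then $\sum_s\psi(s)=0$ and
$$\langle\psi(s),\psi(s')\rangle=\chi(s-s'),\qquad\text{where }\chi(s)=\mathbb 1[s=0]-1/q.$$

All labels are $+1$, and the kernel is the inner product. An example has one of the following *types* and carries one symbol on each of its wires.

| Type | Symbols | Example $z$ |
|---|---|---|
| Gate with output $e_0$, inputs $e_1,\dots,e_n$ | $s$ uniform in $\mathcal C$ | $\frac{2b}3o-\frac1{3n}\sum_{i=1}^n\psi_{e_i}(s_i)+\frac\tau3\psi_{e_0}(s_0)$ |
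| Sink, assigned to layer $D$ | $s$ uniform in $\mathbb F_q$ | $\frac{2b'}3o-\frac13\psi_*(s)$ |
| Source at a wire $e$ of layer 0 | $s=0$ | $\frac13\psi_e(0)$ |
| Two anchors, assigned to layer 0 | none | $\frac23o$ and $-o$ |

We will have $|\tau|\le1$ and $0\le b,b'\le5/4$, so $\|z\|\le1$. The distribution $P$ is a mixture of the types.

### 3.2. What a Budget Learner Can Observe

**Lemma 4.** *For every mixture and every learner with budget $B$,*
$$\mathrm ER(\bar f)\ge\inf\{R(f):f\text{ has zero component at the top wire}\}.$$

*Proof.* Let the *transcript* consist of the learner's random seed, the types of all examples, and the differences $s_{t,e}-s_{i,e}$, for $i\in S_{t-1}$ and wires $e$ common to examples $t$ and $i$. It determines everything the learner observes, and hence the coefficients of $\bar f$.

We claim that every symbol on the top wire is uniform given the transcript. Then $\mathrm E[\bar f\mid\text{transcript}]$ has zero top component, and Jensen's inequality proves the lemma.

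*Reduction to linear algebra.* Fix a transcript. Each buffer is determined by the observations so far. Hence the symbol sequences producing this transcript are exactly the solutions of its difference equations, and their conditional law is uniform on an affine space.

Suppose $s_{t_0,*}$ is not uniform. Then it is constant on this space. On the product of the examples' symbol spaces, it therefore equals a linear combination of the observed differences. Subtract $s_{t_0,*}$ from this combination, and let $\nu_t\in\mathbb F_q^W$ collect the coefficients of the symbols of example $t$. Taking $S_T=\emptyset$, we have:

- (a) $\nu_t\in\mathcal C^\perp$ for a gate example, and $\nu_t=0$ for a sink.
- (b) $\sum_{i\le t}\nu_i$ is supported on the top wire and the wires of the examples in $S_t$.
- (c) $\sum_{i\le T}\nu_i$ is nonzero at the top wire.

Property (a) holds because the resulting form vanishes on a product space. For (b) and (c), a difference $s_{t',e}-s_{i,e}$ contributes to the partial sum only if $i\le t<t'$, and then $i\in S_t$.

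*Counting active gates.* Call a gate *active* in an interval $I=(t',t'']$ if the $\nu_t$ of its examples in $I$ have nonzero sum. Let $N_j=N_j(I)$ count the active gates in layer $j$, with $N_{D+1}=0$. Let $V_j$ count the wires in layers $j-1$ and $j$ at which $\sum_{t\in I}\nu_t\ne0$.

By (a), the sum for an active gate is nonzero on at least 33 wires. For a gate in layer $j\ge2$, each of these wires either belongs to another active gate or is counted by $V_j$. Lemma 3 therefore gives, for $2\le j\le D$,
$$33N_j\le4(N_{j-1}+N_j+N_{j+1})+V_j\quad\text{if }N_{j-1}+N_j+N_{j+1}\le3M. \tag{4}$$

Write $l_i$ for the layer of example $i$, and define
$$\Psi_k(t)=4(n+1)\sum_{i\in S_t}2^{-|l_i-k|},\qquad\omega_k(I)=\max\{1,\Psi_k(t'),\Psi_k(t'')\}.$$
Then $\omega_k\le M$ and $\omega_{k-1}\le2\omega_k$. By (b), each wire counted by $V_j$ is the top wire or belongs to an example stored at $t'$ or $t''$. Such an example has at most $n+1$ wires and affects $V_j$ only if $|l_i-j|\le1$. Hence
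$$\sum_{j\ge k}V_j\le6(n+1)B+1\le2M,\qquad\sum_{j\ge k}2^{k-j}V_j\le\Psi_k(t')+\Psi_k(t'')+1\le3\omega_k. \tag{5}$$

*Descent step.* If $k\ge2$ and $N_k(I)\ge\omega_k(I)$, then some prefix $I'$ of $I$ has $N_{k-1}(I')\ge2\omega_{k-1}(I')$. There are two cases.

**Case 1**: $\sum_{j\ge k}N_j(I)\ge M$. One trial changes this sum by at most 1, so it equals $M$ on some prefix $I'$. If $N_{k-1}(I')<2M$, summing (4) over $j\ge k$ gives $33M\le4N_{k-1}+14M<22M$, which is impossible. So $N_{k-1}(I')\ge2M$, as required.

**Case 2**: $\sum_{j\ge k}N_j(I)<M$. Take $I'=I$. We may assume $N_{k-1}<2M$, so (4) applies for all $j\ge k$. Put $\Phi=\sum_{j\ge k}2^{k-j}N_j\ge\omega_k$. Summing (4) with weights $2^{k-j}$ and using (5) gives
$$33\Phi\le4\big(N_{k-1}+\tfrac12\Phi+\Phi+2\Phi\big)+3\Phi.$$
Thus $N_{k-1}\ge4\Phi\ge2\omega_{k-1}$.

*Cutting step.* If $N_k(I)\ge2\omega_k(I)$, then some subinterval $I'$ has $N_k(I')\ge\omega_k(I')$, with $\Psi_k\ge1$ at all its interior times.

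To see this, cut $I$ at every interior time at which $\Psi_k<1$. Every piece has $\omega_k\le\omega_k(I)$, and a piece between two cuts has $\omega_k=1$. If a piece between two cuts has an active gate in layer $k$, take it. Otherwise, every layer-$k$ gate active in $I$ is active in the first or last piece. One of those two pieces then has $N_k\ge\omega_k(I)$.

*The contradiction.* By (a) and (c), the interval $(0,T]$ has $N_D\ge1=\omega_D$. Alternate the two steps, ending with a descent from layer 2. The intervals are nested. The last has $N_1\ge2$, so it has an interior time $t$. At that time, $\Psi_k(t)\ge1$ for all $2\le k\le D-1$. Therefore
$$D-2\le\sum_k\min\{1,\Psi_k(t)\}\le B\sum_{d\in\mathbb Z}\min\{1,4(n+1)2^{-|d|}\}\le B(2L+7).$$
This contradicts $D=4BL$, because $L\ge6$. □

### 3.3. The Optimal Classifier

We now choose the mixture so that
$$u=\tfrac32o+3\theta\sum_e\psi_e(0),\qquad\theta=\frac1{3\sqrt W},$$
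minimizes $R$ over the whole space. Note that $\|u\|\le2\le U$. The margins of $u$ on gates, sinks and sources are, respectively,
$$b-\theta\Big(\frac1n\sum_{i=1}^n\chi(s_i)-\tau\chi(s_0)\Big),\qquad b'-\theta\chi(s),\qquad\theta\chi(0).$$
For each example, let $g$ be a subgradient of $\ell$ at its margin. Suppose there are $A_1,\dots,A_4>0$ such that
$$\begin{aligned}
\text{gate:}\quad&-\mathrm E[g\,\psi(s_i)]=A_1\psi(0)\ \ (1\le i\le n),\qquad-\tau\,\mathrm E[g\,\psi(s_0)]=A_2\psi(0),\\
\text{sink:}\quad&-\mathrm E[g\,\psi(s)]=A_3\psi(0),\\
\text{source:}\quad&-g=A_4.
\end{aligned}\tag{6}$$

Give weight 1 to the sink, weight $A_3/A_2$ to the gate with output $*$, and weight 0 to the other gates of layer $D$. Proceed downward. If the gates having $e$ as an input have total weight $\pi_e$, give the gate with output $e$ the weight $A_1\pi_e/(nA_2)$. In layer 0, give the source at $e$ the weight $A_1\pi_e/(nA_4)$.

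By (6), the weighted sum of the vectors $\mathrm E[gz]$ vanishes at every wire. The total weight of the gates is multiplied by $A_1/A_2$ from each layer to the one below. The sources have $A_1/A_4$ times the weight of layer 1.

We will also make the component along $o$ vanish. Let $P$ be the weights divided by their total $Z$. Then $\mathrm E_P[gz]=0$, so for every $f$,
$$R(f)-R(u)=\mathrm E_P\,\Delta,\qquad\Delta=\ell(\langle f,z\rangle)-\ell(\langle u,z\rangle)-g\langle f-u,z\rangle\ge0. \tag{7}$$
By Lemma 4, it remains to verify (6) and to bound (7) from below when $f$ has zero top component.

### 3.4. Evaluation for Curved Losses

Since $\ell$ is analytic and not a polynomial, we can fix $n\ge32$ with $\ell^{(n+1)}(0)\ne0$. Take $q=2$, and let $\mathcal C$ be the even-weight code. Its only nonzero dual word has weight $n+1\ge33$. Set $b=b'=0$ and give the anchors weight 0, so that $o$ plays no role.

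Put $\sigma_i=(-1)^{s_i}$ and $\bar\sigma=\frac1n\sum_{i=1}^n\sigma_i$. Then $\sigma_1,\dots,\sigma_n$ are independent signs, $\sigma_0=\prod_{i\ge1}\sigma_i$, and $\psi(s_i)=\sigma_i\psi(0)$. The gate margin is $-\frac\theta2(\bar\sigma-\tau\sigma_0)$. Choose
$$\tau=-\mathrm E\big[\sigma_0\,\ell'(-\theta\bar\sigma/2)\big]=-\ell^{(n+1)}(0)\Big(-\frac\theta{2n}\Big)^n+O(\theta^{n+1}).$$
The expansion holds because $\mathrm E[\sigma_0(n\bar\sigma)^r]$ is zero for $r<n$ and equals $n!$ for $r=n$. For small $\theta$, condition (6) holds with
$$\begin{aligned}
A_1&=\frac{\ell''(0)\theta}{2n}+O(\theta^2),&A_2&=\tau\big(\tau+O(\theta|\tau|)\big)=\Theta(\theta^{2n}),\\
A_3&=\frac{\ell'(\theta/2)-\ell'(-\theta/2)}2=\Theta(\theta),&A_4&=-\ell'(\theta/2)=\Theta(1).
\end{aligned}$$
Hence $Z\le\theta^{-O(D)}$.

If $f$ has zero top component, its margin on the sinks is 0, while that of $u$ is $\pm\theta/2$. So $\Delta=\Omega(\theta^2)$ on the sinks. As $n$ is fixed, $D=O(B)$ and $\theta=B^{-\Theta(1)}$. Therefore
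$$\Gamma(B)=\Omega(\theta^2/Z)\ge\exp(-O(B\log B)).$$

### 3.5. Evaluation for Hinge Losses

The parity gate loses a polynomial factor in each layer. The flat part of a hinge allows a gate that loses almost nothing.

Choose a prime $q=\Theta(B\log B)$ and set $n=q-1$. Let $\mathcal C$ be the Reed–Solomon code of polynomials of degree less than 32, evaluated on $\mathbb F_q$. Any 32 coordinates are independent, so nonzero dual words have weight at least 33. A nonzero codeword has at most 31 zeros. Put
$$\tau=1-\frac{33}n,\qquad b=1+\frac{32\theta}n-\frac{\theta(1-\tau)}q,\qquad b'=1-\frac\theta q.$$

If $\zeta$ of the input symbols are zero, the gate margin is
$$1+\frac{\theta(32-\zeta)}n+\theta\tau\,\mathbb 1[s_0=0].$$
It equals $1-\theta/n$ for the zero codeword and exceeds 1 for every other codeword. Thus $g=-p(\theta/n)^{p-1}\mathbb 1[s=0]$, and
$$A_1=p(\theta/n)^{p-1}q^{-32},\qquad A_2=\tau A_1.$$
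The sink margin is $1-\theta\,\mathbb 1[s=0]$. For $p=1$, choose $g=-\frac12$ whenever the margin equals 1. Then $A_3=1/(2q)$ for $p=1$, and $A_3=2\theta/q$ for $p=2$. In both cases $A_4=\Theta(1)$.

Since $D=O(n)$, we have $(A_1/A_2)^D=\tau^{-D}=O(1)$. Hence each layer has weight $O(q^{32})$. Give the anchor $\frac23o$ weight 1. So far, the weighted sum of the vectors $\mathrm E[gz]$ has a nonpositive component along $o$, of size $O(Dq^{32})$. The anchor $-o$ has $g\le-1$, so a weight of $O(Dq^{32})$ on it cancels this component. Thus $Z=O(Dq^{32})$.

Let $f$ have zero top component, and put $\alpha=\langle f,\frac23o\rangle$. Every sink has margin $b'\alpha$ under $f$.

**Case 1**: $p=1$. The sinks with $s\ne0$ and the anchor $\frac23o$ contribute to $Z\,\mathrm E_P\Delta$ at least
$$\tfrac14\big(|b'\alpha-1|+|\alpha-1|\big)\ge\tfrac14(1-b')=\frac\theta{4q}.$$

**Case 2**: $p=2$. If $b'\alpha\le1-\theta/2$, the sinks with $s\ne0$ have $\Delta\ge\theta^2/4$. Otherwise the sink with $s=0$ does. The contribution is at least $\theta^2/(4q)$.

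In both cases, $\Gamma(B)=\Omega(1/(WDq^{33}))$. Up to logarithmic factors, $D$ and $q$ have order $B$, and $W=O(D^2n^4M^2)$ has order $B^{10}$. Hence $\Gamma(B)=\Omega(B^{-45})$. This completes the proof of Theorem 1. □

## 4. Conclusions

Unbiased removal of support vectors raises the hope that averaging cancels the cost of a budget. We showed that this can be achieved for the square loss, and that no removal rule achieves it for the logistic or hinge loss. The remaining error is $\exp(-\Theta(B\log B))$ for the former and polynomial in $1/B$ for the latter. The squared hinge loss behaves like the hinge loss, so a Lipschitz derivative is not enough for the fast rate.

The results have three limitations. The exponents for the hinge losses do not match. The algorithms establish what a small buffer permits, but they are not practical, and only their average is accurate. The hard kernels depend on $B$. It remains open to find the exact hinge exponent, and to decide whether a polylogarithmic budget suffices for the logistic loss with polynomially many trials.
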